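# How Many Policy Switches Does Logarithmic Regret Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few policy switches are compatible with logarithmic regret in episodic Reinforcement Learning (RL) with general function approximation. Velegkas, Yang and Karbasi (2022) obtain regret $R/\mathrm{gap}_{\min}$ over $K$ episodes, with $R$ polylogarithmic in $K$. Their switching cost is the product of the eluder dimension $d$, the horizon $H$, a log-covering number and further logarithms. Let $L=\log K/\log R$. We show that, when policies may be randomized and $R$ is a sufficiently large polynomial, the optimal switching cost is
$$L+H\min\{d,L\}$$
up to a factor $O(\log R)$, provided $d\gtrsim\log\log K$. In two regimes our bounds match up to constants. Our first lower bound shows that the horizon *multiplies* the logarithm, even in tabular MDPs with a known constant gap. For $\sqrt K$ regret, the two costs only add. Our second lower bound forces $\Omega(L)$ switches with horizon three and eluder dimension $O(\log L)$. An algorithm for the model-free setting supplies the upper bound.

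## 1 Introduction

A learning agent can often collect data cheaply, while replacing its policy is expensive. This has motivated algorithms that keep both their regret and their number of policy switches small. For worst-case regret in tabular MDPs, the picture is nearly complete: about $H+\log\log K$ batches of randomized policies are necessary and sufficient (Z. Zhang et al., 2022).

Less is known about instance-dependent regret. Velegkas et al. (2022) showed that a function class with eluder dimension $d$ and covering number $N$ admits regret polylogarithmic in $T=KH$, divided by the minimum gap, with $O(dH\log(TN)\log^2T)$ switches. Their lower bounds concern only the regret. This leaves the following question:

*Which factors in this switching cost are forced by logarithmic regret?*

Write the regret guarantee as $R/\mathrm{gap}_{\min}$ and let $L=\log K/\log R$. For deterministic policies, a short bandit argument shows that $\Omega(dHL)$ switches are needed. That argument only uses the fact that a deterministic policy tries one action at a time. To measure how often the learner must *react to data*, we allow randomized policies, and we let the learner switch whenever it likes. We prove three results in this model.

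1. **The horizon multiplies the logarithm.** With $S$ states and $A$ actions, about $\min\{S,L\}\cdot H/\log_A(RH)$ switches are necessary. This holds even if optimal actions are unique and every other action is known to have gap $1/2$.
2. **A small function class can force $L$ switches.** There is a class of eluder dimension $O(\log L)$ for which $\Omega(L)$ switches are necessary at horizon three.
3. **These are essentially the only obstructions.** Under the model-free assumption of Velegkas et al., $O(L+H\min\{d,L\})$ switches suffice once $R$ exceeds a fixed polynomial.

For large $d$ and $R=\mathrm{poly}(d)$, the optimal cost is therefore $\Theta(HL)$, and the factor $d\log N$ disappears. When $L\ge dH$ it is $\Theta(L)$, and the factor $H$ disappears as well.

### 1.1 Related Work

**Logarithmic regret in RL.** Gap-dependent bounds are known for tabular MDPs (Simchowitz and Jamieson, 2019; Xu et al., 2021), linear MDPs (He et al., 2021; H. Zhang et al., 2026a) and classes of bounded eluder dimension (Velegkas et al., 2022). In the tabular case, H. Zhang et al. (2026b) prove and survey gap-dependent switching bounds. The best global bound they report has leading term $H^2\log T$.

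**Bandits with few batches.** Logarithmic regret requires $\Omega(\log T/\log\log T)$ batches (Perchet et al., 2016; Gao et al., 2019), and we borrow the geometric time windows of those proofs. They require the length of a batch to be fixed before it starts, so they do not apply to our model. With two arms, one switch suffices: randomize until a sequential test stops, then commit (Garivier et al., 2016).

**Lower bounds on adaptivity in RL.** For deterministic policies, $\sqrt T$ regret requires $\Omega(dH\log\log T)$ switches (Qiao et al., 2022; Qiao and Wang, 2022). The closest results to ours allow randomized policies. Huang et al. (2022) and Z. Zhang et al. (2022) show that $\tilde\Omega(H)$ rounds are needed, because a round can uncover only a few layers of the MDP. We show that logarithmic regret makes the learner pay this price $\min\{S,L\}$ times. The $\tilde\Omega(dH)$ bound of Zhao et al. (2023) also allows randomized policies, but its initial states are adversarial. Ours is fixed.

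**Low switching with general function approximation.** The bounds of Kong et al. (2021), Xiong et al. (2023) and Zhao et al. (2023) all contain the product of $dH$ and logarithmic factors. Our algorithm borrows truncation to a known set (Qiao et al., 2022; Z. Zhang et al., 2022), action elimination (Xu et al., 2021), minimum-distance estimation (Yatracos, 1985), and the link between disagreement and eluder dimension (Foster et al., 2020). Its new step repairs an exploration design at all layers at once, in a constant number of rounds.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. For a measure $\lambda$ we write $\lambda(u)=\int u\,d\lambda$, and $|\lambda|$ is its total mass. A dataset is identified with its counting measure. The letters $c,C,C_0$ denote positive absolute constants.

### 2.2 Episodic Markov Decision Processes

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, kernels $P_h$, deterministic rewards $r_h\in[0,1]$ and a fixed initial state $s_1$. To avoid measurability issues, $\mathcal S$ is countable and $\mathcal A$ is finite. Our upper bound does not depend on their sizes. We abbreviate $x_h=(s_h,a_h)$ and $T=KH$.

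Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\mathrm{gap}_{\min}$ be the infimum of the positive gaps. If $\pi^k$ is the policy of episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)=\sum_{k=1}^K\sum_{h=1}^H\mathbb E_{\pi^k}\,\mathrm{gap}_h(x_h).$$

### 2.3 Model-Free Assumption

The learner is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$. We use the assumption of Wang et al. (2020) and Velegkas et al. (2022).

**Assumption 2.1.** For all $h\in[H]$ and $V:\mathcal S\to[0,H]$, we have $r_h+P_hV\in\mathcal F$.

We fix a smallest $(1/T)$-cover $\mathcal C\subseteq\mathcal F$ in the sup norm, assumed finite. Put $N=|\mathcal C|$ and $\mathcal G=\{f-f':f,f'\in\mathcal C\}$.

### 2.4 Complexity Measure: Eluder Dimension

**Definition 2.2** (Russo and Van Roy, 2013). A sequence $x^1,\dots,x^n$ is *$\varepsilon$-independent* if for each $t$ there is $g\in\mathcal F-\mathcal F$ with
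$$\sum_{i<t}g(x^i)^2\le\varepsilon^2<g(x^t)^2 .$$
The eluder dimension $\dim_E(\mathcal F,\varepsilon_0)$ is the greatest length of a sequence that is $\varepsilon$-independent for some $\varepsilon\ge\varepsilon_0$.

The points of such a sequence are distinct. Hence the *tabular class*, consisting of all functions on $S$ states and $A$ actions, has eluder dimension at most $SA$. Throughout, $d\ge1$ is an integer upper bound on $\dim_E(\mathcal F,1/T)$.

### 2.5 Switching Cost

A *randomized policy* may use fresh randomness and the history of the current episode. The learner chooses $\pi^k$ after observing all earlier episodes, and
$$N_{\rm switch}=\sum_{k<K}\mathbf 1[\pi^k\ne\pi^{k+1}].$$

**Definition 2.3.** Let $R$ be a positive integer. An algorithm is *$R$-logarithmic* for $\mathcal F$ if, on every MDP satisfying Assumption 2.1, $\mathrm{Regret}(K)\le R/\mathrm{gap}_{\min}$ with probability at least $3/4$.

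## 3 Overview of the Algorithm and Main Results

### 3.1 Lower Bounds

Our first two bounds allow randomized policies.

**Theorem 3.1.** *Let $S,A,H\ge2$. There is a family of MDPs with $S$ states and $A$ actions in which, at every state and step, one action is optimal and all others have gap $1/2$, with the following property. If an algorithm has regret at most $2R$ with probability at least $3/4$ on every member, then on some member*
$$\mathbb E N_{\rm switch}\ \ge\ \frac12\,\min\Big\{S-1,\ \big\lfloor\log_{128R}K\big\rfloor\Big\}\cdot\left\lfloor\frac{H-1}{\lceil\log_A(144RH)\rceil}\right\rfloor .$$

This bound stops growing once $L$ exceeds the number of states. With a nonlinear class, an exponentially smaller dimension is enough to force $L$ switches.

**Theorem 3.2.** *Let $H\ge3$, $m\ge2$ and $K\ge(40000\,m^5R)^{2m+2}$. There is a class $\mathcal F$ on two actions with $\log N\le7\log T$ and eluder dimension at most $30\log_2m$ at every scale, with the following property. Every $R$-logarithmic algorithm has $\mathbb EN_{\rm switch}\ge m/6$ on some MDP satisfying Assumption 2.1.*

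For comparison we record the deterministic case. Its proof combines the windows of Gao et al. (2019) with a bandit embedding like that of Qiao and Wang (2022).

**Proposition 3.3.** *Consider the tabular class with three states and $A$ actions. Every $R$-logarithmic algorithm that uses deterministic policies has, on some MDP,*
$$\mathbb EN_{\rm switch}\ge\Big(\tfrac12(A-1)(H-1)-1\Big)\big\lfloor\log_{128R}K\big\rfloor .$$

### 3.2 Upper Bound

The algorithm takes $\delta\in(0,1/4]$ and an integer
$$\Lambda\ge C_0\,d^2H^3\log^3(TN/\delta).$$
It sets
$$\iota=C\log(TN/\delta),\qquad\beta=16H^2\iota,\qquad\Gamma=Cd^2\log^3(2T),\qquad\tau=\Lambda^{-3}.$$
Here $C$ is large, and $C_0$ is large relative to $C$. The algorithm works in levels $\ell=1,2,\dots$ and maintains three objects.

- **Allowed actions** $\mathcal A_h^\ell(s)$, which shrink with $\ell$. Let $\Pi_\ell$ be the set of deterministic Markov policies that use only these actions.
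- **Known sets** $\mathcal K_h\subseteq\mathcal S\times\mathcal A$, which only grow. An episode is *alive* at step $h$ if $x_j\in\mathcal K_j$ for all $j<h$. Put $\rho_h^\pi(u)=\mathbb E_\pi[u(x_h)\mathbf 1\{\text{alive at }h\}]$.
- **A design** $\nu$, which is a finitely supported measure on policies and only grows. Put $\nu_h=\sum_\pi\nu(\pi)\rho_h^\pi$.

**Deployments.** To *deploy* is to play the mixture $\nu/|\nu|$ for $H$ groups of $|\nu|$ episodes each. The dataset $Z_h$ holds the step-$h$ transitions of the episodes of group $h$ that are alive at step $h$. Thus $Z_1,\dots,Z_H$ are independent and $\mathbb EZ_h(u)=\nu_h(u)$. Every computation uses only the latest deployment.

**Regression.** For $V:\mathcal S\to[0,H]$, define
$$D(f,\psi)=\sum_{(x,r,s')\in Z_h}\psi(x)\big(f(x)-r-V(s')\big).$$
Call $f\in\mathcal C$ *feasible* if $|D(f,g)|\le2H\sqrt{\iota Z_h(g^2)}$ for all $g\in\mathcal G$. Let $\hat f_h[V]$ be a feasible function minimizing $\max_{g\in\mathcal G}|D(f,\operatorname{sgn}g)|$. The *width* is
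$$w_h(x)=\max\{|g(x)|:g\in\mathcal G,\ Z_h(g^2)\le7\beta\}.$$

**Tests.** The design is built to cover the following $[0,1]$-valued functions:
$$\mathcal U=\Big\{\tfrac{g^2}{(H+1)^2},\ \min\{1,|g|/\tau\}:g\in\mathcal G\Big\},\qquad\mathcal U_h=\mathcal U\cup\{\mathbf 1_{\mathcal K_h^c}\}.$$

**Planning.** Given a step $h$, a test $u\in\mathcal U_h$ and action sets $\mathcal A'_j(s)$, set $\hat q_h=u$ and compute backwards
$$\hat v_j(s)=\max_{a\in\mathcal A'_j(s)}\hat q_j(s,a),\qquad\hat q_j=\mathbf 1_{\mathcal K_j}\operatorname{clip}_{[0,1]}\big(\hat f_j[\hat v_{j+1}]-\hat f_j[0]\big)\quad(j<h).\tag{1}$$
With $\mathcal A'=\mathcal A^\ell$, let $\pi_{h,u}\in\Pi_\ell$ be a greedy policy. With the singleton sets of a policy $\pi\in\Pi_\ell$, let $\hat J_h(\pi,u)=\Lambda^\ell\hat v_1(s_1)$. Extend $\hat J_h$ linearly to mixtures.

> **Routine Refine** (at level $\ell$)
> 1. Deploy.
> 2. For each $h$, choose a mixture $\mu_h$ of the policies $\{\pi_{h,u}:u\in\mathcal U_h\}$ that minimizes
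> $$\max_{u\in\mathcal U_h}\big\{\hat J_h(\pi_{h,u},u)-\Gamma\hat J_h(\mu_h,u)-Z_h(u)\big\}.$$
> 3. Add $\Lambda^\ell\cdot\frac1H\sum_h\mu_h$ to $\nu$.

> **Routine Eliminate** (at level $\ell$)
> 1. Deploy. Put $b_h=w_h+1/T$ and $V^\pm_{H+1}=0$.
> 2. For $h=H,\dots,1$, let $Q_h^\pm=\operatorname{clip}_{[0,H]}(\hat f_h[V^\pm_{h+1}]\pm b_h)$ and $V_h^\pm(s)=\max_{a\in\mathcal A_h^\ell(s)}Q_h^\pm(s,a)$.
> 3. Set $\mathcal A_h^{\ell+1}(s)=\{a\in\mathcal A_h^\ell(s):Q_h^+(s,a)\ge V_h^-(s)\}$.

> **Algorithm 1**
>
> Start with $\nu=0$, $\mathcal K_h=\emptyset$ and $\mathcal A_h^1(s)=\mathcal A$. Let $\ell_*=\max\{0,\lfloor\log_\Lambda K\rfloor-3\}$. For $\ell=1,\dots,\ell_*$:
> 1. Set $h_0=0$.
> 2. Call Refine nine times, then deploy.
> 3. If some $h>h_0$ has $Z_h(\mathcal K_h^c)>\Lambda^7$, take the smallest such $h$. *Enlarge* $\mathcal K_h$ by adding $\{x:w_h(x)\le\tau\}$, set $h_0=h$, and return to line 2.
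> 4. Call Eliminate.
>
> Play a fixed policy from $\Pi_{\ell_*+1}$ in all remaining episodes.

The algorithm halts when the $K$ episodes run out. It stops switching if a regression has no feasible function, an action set becomes empty, or some $\mathcal K_h$ is about to be enlarged for the $(d+2)$-th time.

**Theorem 3.4.** *Under Assumption 2.1, with probability at least $1-\delta$, Algorithm 1 has*
$$\mathrm{Regret}(K)\le\min\big\{\Lambda^{34}/\mathrm{gap}_{\min},\ \Lambda^{17}\sqrt T\big\}.$$
*It always has*
$$N_{\rm switch}\le11\log_\Lambda K+10H\min\{d+1,\log_\Lambda K\}.$$

The algorithm does not know the gap, and it fixes the length of each deployment before the deployment starts. Its purpose is to show that the lower bounds are essentially tight. It is not computationally efficient, and its regret polynomial is much larger than that of Velegkas et al.

### 3.3 The Optimal Switching Cost

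Consider all classes with eluder dimension at most $d$ and $\log N\le7d\log T$. Let $\mathrm{Sw}$ be the infimum of the numbers $n$ such that each of these classes has an $R$-logarithmic algorithm with $\mathbb EN_{\rm switch}\le n$ on every MDP satisfying Assumption 2.1.

**Corollary 3.5.** *Let $H\ge3$, $d\ge C\log\log T$ and $(dH\log T)^C\le R\le K^{1/C}$. With $L=\log K/\log R$,*
$$c\Big(L+H\min\{d,L\}\,\frac{\log(2+d/L)}{\log R}\Big)\ \le\ \mathrm{Sw}\ \le\ C\big(L+H\min\{d,L\}\big).$$
*In particular:*

- *If $d\ge\log^2T$ and $R=d^{O(1)}$, then $\mathrm{Sw}=\Theta(H\log T/\log d)$.*
- *If $dH\le L$ and $R=(\log T)^{O(1)}$, then $\mathrm{Sw}=\Theta(\log T/\log\log T)$.*

*Proof.* For the upper bound, use Theorem 3.4 with $\delta=1/4$ and $\Lambda=\lfloor R^{1/34}\rfloor$.

Theorem 3.2 applies with $m=\lfloor L/21\rfloor$, because $40000m^5R\le R^7$ and $30\log_2m\le d$. It gives $\mathrm{Sw}=\Omega(L)$.

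Now apply Theorem 3.1 with $S=\lfloor\min\{d,L\}/2\rfloor$ and $A=\lfloor d/S\rfloor$. The tabular class has $\log N\le2d\log T$. Also $\log A=\Omega(\log(2+d/L))$ and $\lceil\log_A(144RH)\rceil=O(\log R/\log A)$. Removing the last floor in that theorem costs $O(L)$, which the previous bound absorbs. ∎

## 4 Proof Sketch of Main Results

**Theorem 3.1.** We put many combination locks behind entrances whose probabilities decrease geometrically. A lock with entrance probability $p$ is not seen before time about $1/p$. It must be solved by time about $R/p$, or it alone exhausts the regret budget. In between it is entered only $O(R)$ times, so one policy uncovers only $O(\log_A(RH))$ of its symbols. Different locks have disjoint windows, so their costs add.

**Theorem 3.2.** The transitions hide one sign at each of $m$ scales. Each sign must be acted on soon after it becomes detectable, which costs one switch. In a table this would take $m$ dimensions. We make all signs move the transition probabilities in almost the same direction, and that direction does not affect which action is best. Every difference of two functions is then close to a quadratic polynomial on $2m$ points.

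**Theorem 3.4.** At sample size $n$, logarithmic regret requires covering events of probability about $1/n$. A design misses some mass, which we call its slack. Slack causes planning errors, which create more slack in the next design. Exploring one layer at a time would cost $H$ rounds at every level. On the known sets, however, regression errors are at most $\tau$, so missed mass enters the planning error multiplied by $\tau$. The slack then contracts at all layers together. Extra rounds are needed only when a known set grows. This happens at most $H$ times per level, and at most $d+1$ times per layer in total.

## 5 Conclusion

With randomized policies, logarithmic regret costs about $L+H\min\{d,L\}$ switches, whereas deterministic policies need $\Omega(dHL)$. Outside the two regimes of Corollary 3.5, our bounds may differ by a factor $O(\log R)$. We also leave open whether the same switching cost is attainable with a small regret polynomial, by an oracle-efficient algorithm, or in the model-based setting.

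## A Proof of Theorem 3.1

Put
$$m=\min\{S-1,\lfloor\log_{128R}K\rfloor\},\qquad b=\lceil\log_A(144RH)\rceil,\qquad B=\lfloor(H-1)/b\rfloor .$$
We may assume $m,B\ge1$. Let $t_0=0$, and for $j\in[m]$ let $t_j=(128R)^j$ and $p_j=16R/t_j$. Then $\sum_jp_j<1$.

**The family.** State $0$ is the initial state, and states $1,\dots,m$ are locks. Any other states are copies of $0$. Lock $j$ has a password $\theta_j\in[A]^{H-1}$.

- At step 1, every state and action leads to lock $j$ with probability $p_j$, and to $0$ otherwise. Action 1 pays $1/2$ and the others pay $0$.
- At later steps, state $0$ is absorbing and has the same rewards.
- At step $h\ge2$ in lock $j$, action $\theta_{j,h-1}$ stays in the lock and every other action leads to $0$. All actions pay $1/2$, except that the correct action at step $H$ pays $1$.

For $h\ge2$ we have $V_h^*(j)=V_h^*(0)+1/2$. So optimal actions are unique, and all other gaps equal $1/2$. We draw the passwords independently and uniformly.

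Fix $j$. Its *window* consists of episodes $t_{j-1}+1,\dots,t_j$. Split the window into *runs*, the maximal intervals on which the policy is constant. It suffices to show that the window has more than $B$ runs with probability at least $1/2$. Summing over $j$ then gives $\mathbb EN_{\rm switch}\ge mB/2$ on average over the passwords.

Let $q_n(\pi)$ be the probability that $\pi$ plays the first $n$ symbols of $\theta_j$, given that it enters lock $j$.

**An auxiliary experiment.** Run the learner with two changes.

- Before the window, transitions into lock $j$ are redirected to $0$.
- During run $i\le B$, lock $j$ treats the action at position $ib$ of the password as wrong, whatever that action is.

Stop at the end of the window, or when run $B+1$ would begin. Let $\pi_{(i)}$ be the policy of run $i$ in this experiment. Put $Y_i=q_{ib}(\pi_{(i)})$, or $Y_i=0$ if there is no such run.

Everything before run $i$ depends on $\theta_j$ only through its first $(i-1)b$ symbols. The next $b$ symbols are therefore uniform given that prefix and $\pi_{(i)}$. While the agent stays in the lock, its observations before the last action do not depend on the password. Thus, for a fixed policy and prefix, the values of $q_{ib}$ over the $A^b$ possible blocks sum to at most one. It follows that
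$$\mathbb EY_i\le A^{-b}.$$

**Coupling.** Use the same randomness in the real and auxiliary experiments. They agree until the latter stops, unless one of two events occurs.

- Lock $j$ is drawn before the window. This has probability at most $p_jt_{j-1}\le1/8$.
- In some run $i\le B$ of the auxiliary experiment, an episode enters lock $j$ and plays its first $ib$ symbols. A run has at most $t_j$ episodes, so this has probability at most $\sum_ip_jt_j\,\mathbb EY_i\le16RBA^{-b}$.

By Markov's inequality, some $Y_i$ exceeds $1/2$ with probability at most $2BA^{-b}$. These three probabilities sum to at most $1/8+18RHA^{-b}\le1/4$.

Suppose that none of the three events occurs and the window has at most $B$ runs. Then every policy in the window errs in lock $j$ with probability at least $p_j/2$. Hence
$$\mathrm{Regret}(K)\ge(t_j-t_{j-1})\,p_j/4>2R .$$
By hypothesis this has probability at most $1/4$. So the window has at most $B$ runs with probability at most $1/2$. ∎

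## B Proof of Theorem 3.2

Let $\gamma=1/(200m^4)$ and $\sigma=\gamma/(200mR)=1/(40000m^5R)$.

**The family.** For $b\in\{-1,0,1\}^m$ we define a time-homogeneous MDP $M_b$. Its states are $s_1$, contexts $1,\dots,m$, a goal and a sink. Its actions are $\pm1$.

- State $s_1$ pays $0$ and leads to a uniformly random context.
- The goal pays $1$ and leads to the sink. The sink is absorbing and pays $0$.
- For a context–action pair $x=(j,a)$, put $z_x=aj/m$. The pair pays $(1-z_x)/4$. It leads to the goal with probability
$$p_b(x)=\frac12+\frac{z_x}4+z_x^2\sum_{i=1}^mb_i\sigma^i+\gamma\,a\,b_j\sigma^j\ \in\ \Big[\frac15,\frac45\Big],$$
and to the sink otherwise.

Let $\mathcal F$ consist of the functions $r+P_bV$ for all $b$ and all $V:\mathcal S\to[0,H]$. Every $M_b$ satisfies Assumption 2.1. A member of $\mathcal F$ is specified by $b$ and three numbers in $[0,H]$: the values of $V$ at the goal and the sink, and its mean over the contexts. Hence $N\le3^mT^6\le T^7$.

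**Lemma B.1.** *The eluder dimension of $\mathcal F$ is at most $30\log_2m$ at every scale.*

We prove the lemma in Section B.1 and now bound the number of switches.

**Gaps.** At steps $h<H$, the pair $(j,a)$ has gap $2\gamma\sigma^j$ if $ab_j=-1$, and gap $0$ otherwise. At step $H$, positive gaps are at least $1/(2m)$. At the remaining states the two actions are equivalent. So if $b$ vanishes after coordinate $j$, then $\mathrm{gap}_{\min}\ge2\gamma\sigma^j$.

**Indistinguishability.** For $j\in[m+1]$, let $t_j=(\sigma^{-j}/200)^2$, which is an integer at most $K$. Suppose $b$ and $b'$ agree before coordinate $j$. Then $|p_b-p_{b'}|\le3\sigma^j$, so each episode contributes at most $57\sigma^{2j}$ to the KL divergence. By Pinsker's inequality, the laws of the first $t_j$ episodes and policies under $M_b$ and $M_{b'}$ are within $0.03$ in total variation.

**One switch per scale.** Draw $b$ uniformly from $\{\pm1\}^m$. Let $b^{(j)}$ be $b$ with the coordinates after $j$ set to zero. For $j\in[m]$, define two events.

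- $E_j$: the policy is constant over episodes $t_j,\dots,t_{j+1}$.
- $W_j$: given context $j$, the policy $\pi^{t_j}$ plays $-b_j$ with probability at least $1/2$.

Under $M_{b^{(j-1)}}$ the policy $\pi^{t_j}$ is independent of $b_j$, so $W_j$ has probability at least $1/2$. Under $M_{b^{(j)}}$ it therefore has probability at least $0.47$. On $E_j\cap W_j$, the regret in $M_{b^{(j)}}$ is at least
$$\frac{t_{j+1}}2\cdot\frac{\gamma\sigma^j}m=\frac{mR^2}{2\gamma\sigma^j}>\frac R{\mathrm{gap}_{\min}} .$$
Thus $E_j$ has probability at most $0.25+0.53$ under $M_{b^{(j)}}$, and at most $0.81$ under $M_b$. Summing over $j$ gives $\mathbb EN_{\rm switch}\ge0.19m$ on average over $b$. ∎

### B.1 Supporting Lemma: Theorem 3.2

*Proof of Lemma B.1.* Only six pairs are not context pairs. It therefore suffices to bound an independent sequence $x^1,\dots,x^n$ of context pairs and add six. Let $\phi(x)=(1,z_x,z_x^2)$.

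On context pairs, every $g\in\mathcal F-\mathcal F$ is a linear combination of $1$, $p_b$ and $p_b-p_{b'}$ for some $b,b'$. We have $4p_b-2=z+e_1$ with $|e_1|\le\gamma$. If $b$ and $b'$ first differ at coordinate $i$, then $\kappa=\sum_k(b_k-b'_k)\sigma^k$ satisfies $|\kappa|\ge\sigma^i/2$. Hence $p_b-p_{b'}=\kappa(z^2+e_2)$ with $|e_2|\le4\gamma$. Consequently there is $y\in\mathbb R^3$ such that, at every context pair,
$$|g-\langle y,\phi\rangle|\le5\gamma\|y\|_2.\tag{2}$$

Let $\Sigma_t=\sum_{i\le t}\phi(x^i)\phi(x^i)^\top$. The numbers $z_{x^i}$ are at least $1/m$ apart, so the Vandermonde formula gives $\det\Sigma_3\ge m^{-6}$. Since $\operatorname{tr}\Sigma_3\le9$, the least eigenvalue of $\Sigma_3$ is at least $m^{-6}/25$.

Fix $t\ge4$. Let $g$ witness the independence of $x^t$ at scale $\varepsilon$, let $y$ be as in (2), and put $Y=\|y\|_{\Sigma_{t-1}}$. We have $Y>0$ because $g(x^t)\ne0$. The error in (2) is at most $25\gamma m^3Y=Y/(8m)$. Since $t\le2m$,
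$$Y\le\varepsilon+\sqrt{2m}\,\frac Y{8m}\le\varepsilon+\frac Y8,\qquad\text{so}\qquad|\langle y,\phi(x^t)\rangle|\ge\varepsilon-\frac Y8\ge\frac{3Y}4 .$$
By Cauchy–Schwarz, $\phi(x^t)^\top\Sigma_{t-1}^{-1}\phi(x^t)\ge9/16$. Hence $\det\Sigma_t\ge\frac32\det\Sigma_{t-1}$.

Finally, $\det\Sigma_n\le n^3\le8m^3$. Thus $(3/2)^{n-3}\le8m^9$, which gives $n+6\le30\log_2m$. ∎

## C Proof of Proposition 3.3

The states are the initial state, an absorbing goal and an absorbing sink. The only reward is $1$, paid at the goal at step $H$. At the initial state, action 1 stays there. Each other action at each step $h<H$ is an *arm*, which leads to the goal or the sink with equal probability. Call this MDP $M_0$. It has $(A-1)(H-1)$ arms, and a deterministic policy plays at most one.

Let $t_j=(128R)^j$. Fix an arm and an index $j\ge1$ with $t_j\le K$. Obtain $M_1$ by raising the arm's success probability by $\varepsilon=(32t_{j-1})^{-1/2}$. Then $M_1$ has $\mathrm{gap}_{\min}\ge\varepsilon$.

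Let $E$ be the event that the arm is not played in the window $t_{j-1}+1,\dots,t_j$. On $E$, the regret in $M_1$ is at least $(t_j-t_{j-1})\varepsilon>R/\varepsilon$. So $\mathbb P_1(E)\le1/4$.

Given the first $t_{j-1}$ episodes, $E$ has the same probability in both MDPs. The laws of those episodes are within $\sqrt{2t_{j-1}}\,\varepsilon=1/4$ in total variation. Therefore $\mathbb P_0(E)\le1/2$.

In $M_0$, each window thus contains at least half of the arms in expectation. Playing $n$ different arms takes at least $n-1$ switches. Summing over the windows proves the claim. ∎

## D Proof of Theorem 3.4

We analyze the algorithm as if it could complete all its levels, since halting early only lowers the regret and the number of switches. We use the following facts throughout.

- Each level has at most $H$ enlargements. So there are at most $(10H+11)\ell_*\le\Lambda/H$ deployments.
- At level $\ell$, the design is a sum of at most $\Lambda$ terms $\Lambda^i\mu$, where $i\le\ell$ and $\mu$ is a distribution on $\Pi_i$.
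- At every level, $\Lambda^\ell\le\tau T$, $|\nu|\le T$ and $\tau\ge1/T$.
- The measures $\nu_h$ only increase over time.
- Following one member of $\Pi_i$ up to some step and another afterwards gives a member of $\Pi_i$.

Lemmas D.1–D.4 are proved in Section D.1.

**Lemma D.1.** *With probability at least $1-\delta$, the following hold at every deployment and step $h$.*

*(a) If $u$ is a test, or $u=g^2$ or $u=|g|$ with $g\in\mathcal G$, then $\nu_h(u)\le2Z_h(u)+\beta$ and $Z_h(u)\le2\nu_h(u)+\beta$.*

*(b) Every regression that is performed has a feasible function. Its output satisfies $\|\hat f_h[V]-(r_h+P_hV)-g\|_\infty\le1/T$ for some $g\in\mathcal G$ with*
$$Z_h(g^2)\le\beta,\qquad\nu_h(g^2)\le3\beta,\qquad\nu_h(|g|)\le2\sqrt{\beta\,\nu_h(P_hV)}+3\beta .$$

We work on this event from now on. Suppose $g\in\mathcal G$ has $\nu_h(g^2)\le3\beta$ at some time. The same held at every earlier enlargement of $\mathcal K_h$, where (a) gives $Z_h(g^2)\le7\beta$ and hence $|g|\le w_h$. Therefore, at all times,
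$$g\in\mathcal G,\ \ \nu_h(g^2)\le3\beta\quad\Longrightarrow\quad|g|\le\tau\ \text{ on }\mathcal K_h.\tag{3}$$

Say that an episode *exits* if $x_j\notin\mathcal K_j$ for some $j$.

**Lemma D.2.** *When Eliminate is called at level $\ell$, all $\pi\in\Pi_\ell$, $h\in[H]$ and $u\in\mathcal U$ satisfy*
$$\Lambda^\ell\,\mathbb E_\pi u(x_h)\le\Lambda\nu_h(u)+\Lambda^{27},\qquad\Lambda^\ell\,\mathbb P_\pi(\text{exit})\le\Lambda^{27}.$$

**Lemma D.3.** *The condition for enlarging a given $\mathcal K_h$ is acted on at most $d+1$ times, even without the stopping rule.*

**Lemma D.4.** *No optimal action is ever eliminated. Every $\pi\in\Pi_i$ satisfies $\sum_h\mathbb E_\pi\,\mathrm{gap}_h(x_h)^2\le\Lambda^{30-i}$.*

*Proof of Theorem 3.4.* Each level uses eleven deployments, plus ten for each enlargement. There are at most $H\min\{d+1,\ell_*\}$ enlargements. This gives the switching bound.

By Lemmas D.1, D.3 and D.4, the stopping rule is never invoked. Let
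$$G=\sum_{k,h}\mathbb E_{\pi^k}\,\mathrm{gap}_h(x_h)^2 .$$
By Lemma D.4, one deployment contributes at most $H\Lambda^{31}$ to $G$, so all deployments contribute at most $\Lambda^{32}$. Since $K<\Lambda^{\ell_*+4}$, the final policy contributes at most $K\Lambda^{29-\ell_*}\le\Lambda^{33}$. Thus $G\le\Lambda^{34}$.

Every gap is at most its square divided by $\mathrm{gap}_{\min}$, so the regret is at most $G/\mathrm{gap}_{\min}$. By Cauchy–Schwarz it is also at most $\sqrt{TG}$. ∎

### D.1 Supporting Lemmas: Theorem 3.4

*Proof of Lemma D.1.* Condition on the history before the deployment.

(a) These functions take values in $[0,4H^2]$. By Bernstein's inequality, except with probability $2e^{-\iota}$,
$$|Z_h(u)-\nu_h(u)|\le\sqrt{8H^2\iota\,\nu_h(u)}+4H^2\iota\le\tfrac12\big(\nu_h(u)+\beta\big).$$

(b) Every target $V$ used at step $h$ depends only on the history and on $Z_{h+1},\dots,Z_H$. This includes the evaluation of greedy policies, whose actions after step $h$ depend only on those datasets. So we may treat $V$ as fixed.

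Choose $f^\circ\in\mathcal C$ within $1/T$ of $r_h+P_hV$, and put $m=\nu_h(P_hV)$. For each $g\in\mathcal G$, except with probability $4e^{-\iota}$,
$$|D(f^\circ,g)|\le2H\sqrt{\iota Z_h(g^2)},\qquad|D(f^\circ,\operatorname{sgn}g)|\le\sqrt{2Hm\iota}+H\iota+1 .$$
The first bound is Hoeffding's inequality, conditionally on the sampled pairs. The second is Bernstein's inequality over the episodes, whose total variance is at most $Hm$. Both absorb the approximation error because $|Z_h|\le T$.

So $f^\circ$ is feasible. Let $g=\hat f_h[V]-f^\circ$, and note that $D(\hat f_h[V],\psi)-D(f^\circ,\psi)=Z_h(\psi g)$. Taking $\psi=g$ gives $Z_h(g^2)\le\beta$. Taking $\psi=\operatorname{sgn}g$ gives $Z_h(|g|)\le\sqrt{\beta m}+\beta$. Part (a) converts these to the stated bounds.

The total number of events is polynomial in $TN$, so a union bound finishes the proof. ∎

We next derive two consequences of the bound on the eluder dimension.

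**Lemma D.5.** *Let $\varepsilon\ge1/T$.*

*(a) Let $(x,g)$ be random, with $g\in\mathcal G$ and $|g(x)|>\varepsilon$ almost surely. Let $x'$ be an independent copy of $x$. Then $\mathbb E\min\{1,g(x')^2/\varepsilon^2\}\ge d^{-2}$.*

*(b) Let $\lambda$ be a finite measure, and suppose that $\lambda(g^2)\le a$ for all $g\in\mathcal G'\subseteq\mathcal G$. Then $\lambda\{\max_{g\in\mathcal G'}|g|>\varepsilon\}\le d^2a/\varepsilon^2$.*

*Proof.* (a) Draw $d+1$ independent copies $(x^t,g_t)$. The points cannot be $\varepsilon$-independent, so some $t$ has $\sum_{i<t}g_t(x^i)^2>\varepsilon^2$. Thus the sum of $\min\{1,g_t(x^i)^2/\varepsilon^2\}$ over all pairs $i<t$ is at least one. There are at most $d^2$ pairs, and they have equal expectations.

(b) Apply (a) with $x$ drawn from $\lambda$ conditioned on the set in question, and with $g$ a maximizer at $x$. ∎

**Lemma D.6.** *Let $(\lambda_u)_{u\in\mathcal U_h}$ be measures of mass at most $\tau T$. Some convex combination $\lambda$ of them satisfies $\lambda_u(u)\le\Gamma\lambda(u)+2$ for all $u\in\mathcal U_h$.*

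*Proof.* Each $u\in\mathcal U$ has the form $\varphi_u(|g_u|)$, where $\varphi_u$ is nondecreasing and
$$\varphi_u(z)\ge\varphi_u(\varepsilon)\min\{1,z^2/\varepsilon^2\}\qquad\text{for all }z,\varepsilon>0.\tag{4}$$
In particular, $\varphi_u(2\varepsilon)\le4\varphi_u(\varepsilon)$.

Consider the $\kappa=O(\log T)$ scales $2^k/T\le H+1$, $k\ge0$. The set $\{|g_u|\le1/T\}$ contributes at most one to $\lambda_u(u)$. So for some scale $\varepsilon_u$,
$$\lambda_u(u)\le1+4\kappa\,\varphi_u(\varepsilon_u)\,p_u,\qquad p_u=\lambda_u\{|g_u|>\varepsilon_u\}.$$
If $p_u\le1/(4\kappa)$, the claim holds for any $\lambda$. Group the remaining tests by $\varepsilon_u$ and by the dyadic interval $[p,2p)$ containing $p_u$. There are $O(\log^2T)$ groups.

Fix a group with scale $\varepsilon$. Let $M(u',u)$ be the mean of $\min\{1,g_u^2/\varepsilon^2\}$ under $\lambda_{u'}$ conditioned on $\{|g_{u'}|>\varepsilon\}$. Lemma D.5(a) gives $q^\top Mq\ge d^{-2}$ for every distribution $q$ on the group. By the minimax theorem, some $q$ has $\sum_{u'}q(u')M(u',u)\ge d^{-2}$ for every $u$ in the group. By (4),
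$$\sum_{u'}q(u')\lambda_{u'}(u)\ge p\,\varphi_u(\varepsilon)\,d^{-2}.$$
Let $\lambda$ be the uniform average of these combinations, one per group, and of the measure indexed by $\mathbf 1_{\mathcal K_h^c}$. The resulting ratio is $O(d^2\log^3T)$. ∎

The induction for Lemma D.2 uses the following invariant at level $\ell$. For all $i\le\ell$, $\pi\in\Pi_i$, $h\in[H]$ and $u\in\mathcal U$,
$$\Lambda^i\,\mathbb E_\pi u(x_h)\le\Lambda^2\nu_h(u)+\Lambda^{28},\qquad\Lambda^i\,\mathbb P_\pi(\text{exit})\le\Lambda^{28}.\tag{5}$$
Once true, these inequalities remain true as $\nu$ and the known sets grow. The next lemma is the contraction step.

**Lemma D.7.** *Suppose that (5) holds at level $\ell$, and put $n=\Lambda^\ell$. Suppose also that*
$$n\rho_h^\pi(u)\le\Lambda^2\nu_h(u)+\eta\qquad\text{for all }\pi\in\Pi_\ell,\ h\in[H],\ u\in\mathcal U.\tag{6}$$
*Then after one call to Refine, the new design $\nu'$ satisfies*
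$$n\rho_h^\pi(u)\le\Lambda\nu'_h(u)+\Lambda^{19}+\eta/\Lambda\qquad\text{for all }\pi\in\Pi_\ell,\ h\in[H],\ u\in\mathcal U_h .$$

*Proof.* Fix $h$, a test $u\in\mathcal U_h$ and one run of the recursion (1). Let $\hat\pi\in\Pi_\ell$ be its greedy policy. Define
$$e_j=\big|\hat q_j-\mathbf 1_{\mathcal K_j}P_j\hat v_{j+1}\big|,\qquad m=\max_{j<h}\nu_j(P_j\hat v_{j+1}),$$
with $m=0$ if $h=1$. For every policy $\pi$ and every $j<h$,
$$\big|\rho_j^\pi(\hat q_j)-\rho_{j+1}^\pi(\hat v_{j+1})\big|\le\rho_j^\pi(e_j).\tag{7}$$

*Step 1: the planning error.* Let $g$ and $g_0$ be the functions that Lemma D.1(b) gives for the targets $\hat v_{j+1}$ and $0$. Both are at most $\tau$ in absolute value on $\mathcal K_j$, by (3). Since $e_j$ vanishes outside $\mathcal K_j$,
$$e_j\le\min\{|g|,\tau\}+\min\{|g_0|,\tau\}+2/T .$$
Each minimum is $\tau$ times a test. For $\pi\in\Pi_\ell$, (6) therefore gives
$$n\rho_j^\pi(e_j)\le\Lambda^2\big(2\sqrt{\beta m}+6\beta\big)+2\tau\eta+1 .$$
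Summing over $j$,
$$n\sum_{j<h}\rho_j^\pi(e_j)\le\Lambda^3(\sqrt m+1)+\eta/\Lambda^2.\tag{8}$$
By (5), the same bound holds for $\pi\in\Pi_i$ with $i\le\ell$, if $n$ and $\eta$ are replaced by $\Lambda^i$ and $\Lambda^{28}$.

*Step 2: bounding $m$.* Take $\pi\in\Pi_i$ and $j<h$. Let $\pi'\in\Pi_i$ follow $\pi$ through step $j$ and $\hat\pi$ afterwards. Telescoping (7) along $\pi'$ gives
$$\rho_j^\pi(P_j\hat v_{j+1})\le\mathbb P_\pi(\text{exit})+\rho_{j+1}^{\pi'}(\hat v_{j+1})\le\mathbb P_\pi(\text{exit})+\rho_h^{\pi'}(u)+\sum_{k<h}\rho_k^{\pi'}(e_k).$$
By (5), $\Lambda^i\rho_h^{\pi'}(u)\le\Lambda^2\nu_h(u)+\Lambda^{28}$. For $u=\mathbf 1_{\mathcal K_h^c}$, this follows from the exit bound in (5). Together with Step 1, we get
$$\Lambda^i\rho_j^\pi(P_j\hat v_{j+1})\le\Lambda^2\nu_h(u)+3\Lambda^{28}+\Lambda^3\sqrt m .$$
The design has at most $\Lambda$ terms, so $m\le\Lambda^3\nu_h(u)+3\Lambda^{29}+\Lambda^4\sqrt m$. This implies $m\le\Lambda^4\nu_h(u)+\Lambda^{30}$. By the AM–GM inequality, the right side of (8) is then at most
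$$E_u:=\nu_h(u)/\Lambda+\zeta,\qquad\text{where }\zeta:=2\Lambda^{18}+\eta/\Lambda^2 .$$

*Step 3: the new design.* Write $J(\pi,u)=n\rho_h^\pi(u)$, extended linearly to mixtures. Telescoping (7) in the evaluation runs and in the planning run gives, respectively,
$$|\hat J_h(\mu,u)-J(\mu,u)|\le E_u,\qquad\sup_{\pi\in\Pi_\ell}J(\pi,u)\le J(\pi_{h,u},u)+2E_u.\tag{9}$$
Here $\mu$ is any mixture of the policies $\pi_{h,u'}$.

Apply Lemma D.6 to the measures $n\rho_h^{\pi_{h,u}}$. For the resulting mixture, each term in the objective of Refine is at most
$$2+(\Gamma+1)E_u-Z_h(u)\le2+2\Gamma\zeta+\nu_h(u)/2-Z_h(u)\le2\Gamma\zeta+\beta .$$
The minimizer $\mu_h$ does at least as well. Using (9) and Lemma D.1(a) again, every $\pi\in\Pi_\ell$ satisfies
$$J(\pi,u)\le\Gamma J(\mu_h,u)+(\Gamma+3)E_u+Z_h(u)+2\Gamma\zeta+\beta\le\Gamma J(\mu_h,u)+3\nu_h(u)+6\Gamma\zeta+2\beta .$$
The claim follows because $\nu'_h(u)\ge\nu_h(u)+J(\mu_h,u)/H$, $\Gamma H\le\Lambda$, and $6\Gamma\zeta+2\beta\le\Lambda\zeta/2$. ∎

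*Proof of Lemma D.2.* Invariant (5) is trivial at level 1. Assume that it holds at the start of level $\ell$, and put $n=\Lambda^\ell$.

Whenever line 2 of Algorithm 1 begins, (5) gives (6) with $\eta=\Lambda^{28}$. Nine applications of Lemma D.7 reduce the additive term to at most $3\Lambda^{19}$. So whenever line 3 begins,
$$n\rho_h^\pi(u)\le\Lambda\nu_h(u)+\Lambda^{20}\qquad\text{for all }\pi\in\Pi_\ell,\ h\in[H],\ u\in\mathcal U_h.\tag{10}$$

During the level, line 3 handles each step $h$ exactly once, either by passing over it or by enlarging $\mathcal K_h$. Afterwards $\mathcal K_1,\dots,\mathcal K_h$ do not change until the level ends, and so neither does $\rho_h^\pi(\mathcal K_h^c)$.

- If $h$ is passed over, then $\nu_h(\mathcal K_h^c)\le2\Lambda^7+\beta$. By (10), $n\rho_h^\pi(\mathcal K_h^c)\le2\Lambda^{20}$.
- If $\mathcal K_h$ is enlarged, each $g$ in the definition of $w_h$ has $\nu_h(g^2)\le15\beta$. By (10), $n\rho_h^\pi(g^2)\le2(H+1)^2\Lambda^{20}$. Lemma D.5(b) at scale $\tau$ then gives $n\rho_h^\pi(\mathcal K_h^c)\le2d^2(H+1)^2\Lambda^{26}$ for the new set.

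Summing over $h$ gives $n\,\mathbb P_\pi(\text{exit})\le\Lambda^{27}/2$ at the end of the level.

No set is enlarged in the last visit to line 3, so (10) holds when Eliminate is called. Since $\mathbb E_\pi u(x_h)\le\rho_h^\pi(u)+\mathbb P_\pi(\text{exit})$, both claims follow.

Multiplying them by $\Lambda$ and using $\Pi_{\ell+1}\subseteq\Pi_\ell$ gives (5) at level $\ell+1$. ∎

*Proof of Lemma D.3.* Suppose that line 3 selects step $h$ at least $d+2$ times. At the $t$-th selection, let $\lambda_t$ be the restriction of $\nu_h$ to $\mathcal K_h^c$, taken before the enlargement. By Lemma D.1(a), $|\lambda_t|\ge\Lambda^7/3$.

For $t\ge2$, a point $x$ in the support of $\lambda_t$ was not added at the previous enlargement. So some $g\in\mathcal G$ has $|g(x)|>\tau$ and had $\nu_h(g^2)\le15\beta$ at that time. By monotonicity, $\lambda_i(g^2)\le15\beta$ for all $i<t$.

Draw $x^t\sim\lambda_t/|\lambda_t|$ independently for $t=2,\dots,d+2$, and let $g_t$ be such a function for $x^t$. Then
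$$\mathbb E\sum_{2\le i<t\le d+2}g_t(x^i)^2\le45\beta d^2\Lambda^{-7}\le\tau^2 .$$
Some outcome is therefore a $\tau$-independent sequence of length $d+1$, a contradiction. ∎

*Proof of Lemma D.4.* The case $i=1$ is trivial. Consider Eliminate at level $\ell$, and assume inductively that all optimal actions are still allowed.

Lemma D.1(b) gives $|\hat f_h[V]-r_h-P_hV|\le b_h$ for both targets. Backward induction yields
$$Q_h^-\le Q_h^*\le Q_h^+,\qquad Q_h^+-Q_h^-\le4b_h+P_h(V_{h+1}^+-V_{h+1}^-).$$
In particular, optimal actions survive.

Let $W_h(s)=\max_{a\in\mathcal A_h^\ell(s)}(Q_h^+-Q_h^-)(s,a)$, and let $\pi^\dagger\in\Pi_\ell$ attain these maxima. Since $V_h^+-V_h^-\le W_h$, every surviving action satisfies
$$\mathrm{gap}_h(s,a)\le V_h^+(s)-Q_h^-(s,a)\le2W_h(s)\le8\,\mathbb E_{\pi^\dagger}\Big[\sum_{j\ge h}b_j(x_j)\,\Big|\,s_h=s\Big].$$
Take $\pi\in\Pi_{\ell+1}$ and follow it with $\pi^\dagger$ from step $h$ on. Jensen's inequality and Cauchy–Schwarz give
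$$\mathbb E_\pi\,\mathrm{gap}_h(x_h)^2\le64H^2\max_j\sup_{\pi'\in\Pi_\ell}\mathbb E_{\pi'}b_j(x_j)^2.\tag{11}$$

Each $g$ in the definition of $w_j$ has $\nu_j(g^2)\le15\beta$. By Lemma D.2, every $\pi'\in\Pi_\ell$ therefore has
$$\mathbb E_{\pi'}g(x_j)^2\le2(H+1)^2\Lambda^{27-\ell}.$$
Integrating the tail bound of Lemma D.5(b) over $\varepsilon\in[1/T,H+1]$ gives
$$\mathbb E_{\pi'}w_j(x_j)^2\le T^{-2}+4d^2(H+1)^2\Lambda^{27-\ell}\log\big((H+1)T\big).$$
Hence $\mathbb E_{\pi'}b_j(x_j)^2\le\Lambda^{28-\ell}$. Summing (11) over $h$ gives the bound $64H^3\Lambda^{28-\ell}\le\Lambda^{30-(\ell+1)}$. ∎
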